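# Kernel EM with a Fixed Filter: Faint Blood Vessels Are Recovered in Three Dimensions but Not in Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blood vessels can be extracted from a CT volume by the kernel-based expectation-maximization (KEM) algorithm, which alternates Bayes' rule with a convolution. Existing theory concerns a local likelihood estimator whose window holds a diverging number of voxels, whereas the algorithm is run with a $3\times3\times3$ filter. We determine what the iteration for the class probabilities computes when the filter is fixed, the component densities are given or estimated beforehand, and the contrast-to-noise ratio $\delta$ tends to zero. In three dimensions the output is uniformly close to the solution of an explicit deterministic equation. It labels every voxel correctly outside a boundary layer of width $O(1/\delta)$, and a tempered version attains the minimax resolution. In two dimensions the same iteration is asymptotically a coin toss: its log-odds, multiplied by $\{\log(1/\delta)\}^{1/2}$, become standard normal for every image and every filter. With three or more tissues of equal variance, the probabilities of all intermediate tissues vanish exponentially, whatever the truth. We show how to recover these tissues from the output. All three results are governed by the returns of the random walk generated by the filter.

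**Keywords:** Blood Vessel; EM Algorithm; Gaussian Mixture Model; Image Segmentation; Random Walk; Stochastic Homogenization.

## 1. Introduction

Surgeons plan lung resections from three-dimensional (3D) pictures of blood vessels, built from computed tomography (CT) scans. Tissue intensities drift across a scan, so no single threshold isolates the vessels. Zeng et al. (2024) therefore proposed a Gaussian mixture whose parameters depend on the voxel position. They fit it by a kernel-based expectation-maximization (KEM) algorithm and display the posterior probability of the vessel class.

Their theory does not cover this procedure. It concerns the maximizer of a local likelihood, with smooth class probabilities and about $N^{4/7}$ of the $N$ voxels in each window. Their reconstructions come from an iteration that couples all windows, applied to structures with sharp edges, with 27 voxels in each window. The difference matters most for faint vessels. As the contrast-to-noise ratio $\delta$ tends to zero, every rule based on 27 voxels, including the local likelihood estimator, becomes a random guess. The question is whether the iteration does better, and whether working in 3D helps.

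We find that the answer depends on the dimension. Regard the filter as the step distribution of a random walk, and let $G$ be the expected number of returns of this walk to its starting point. The iteration spreads the evidence from each voxel along the walk. It thus pools information far beyond the filter, but it also feeds each voxel's noise back to that voxel. In 3D, $G$ is finite. The feedback then shrinks the fitted probabilities toward $1/2$ by the factor $1+2G$, and the vessels are recovered. In 2D, $G$ is infinite, and the feedback destroys the signal.

The algorithm has several relatives. Huang et al. (2013) introduced a kernel EM algorithm with common responsibilities for mixtures of regressions. They proved an asymptotic ascent property and the normality of the local likelihood estimator, again for growing windows. The update of the class probabilities is also a version of the smoothed EM algorithm of Silverman et al. (1990). For that algorithm, Fan et al. (2011) proved convergence at large bandwidths, and Crucinio et al. (2023) gave a fixed point theorem and a Feynman–Kac representation. We know of no earlier statistical guarantee with a bounded number of observations per window.

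Our proofs borrow from two other subjects. With two classes, the iteration is the haploid selection–migration model of population genetics, whose monotonicity and stability are classical (Karlin and Campbell, 1980). Klimek and Rosati (2023) obtained scaling limits with a random potential for a related model in one and two dimensions. For linear equations with a large random potential, an effective constant of Green's function type and the critical role of dimension two are known (Bal, 2010); see also Kesten and Spitzer (1979) and Bolthausen (1989). We adapt the perturbed test function method of Evans (1989) to obtain such a description for a nonlinear iteration, at all large times and for arbitrary images.

This paper makes three contributions. First, we find the 3D limit of the algorithm and deduce exact and minimax reconstruction results. Second, we prove that it fails in 2D, with a universal limit law. Third, we describe its behavior for any number of tissues of equal variance. Section 2 states these theorems, Section 3 applies them to vessel reconstruction, and Section 4 discusses their scope. All proofs are in the appendices.

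## 2. METHODOLOGY

### 2.1 Model and Notations

The voxels form a periodic grid $\mathbb T=(\mathbb Z/n\mathbb Z)^d$ with $d\in\{2,3\}$ and $N=n^d$. Distances are measured in voxels. The pairs $(Z_x,Y_x)$, $x\in\mathbb T$, are independent, and only the intensities $Y_x$ are observed. The label satisfies $P(Z_x=m)=\pi_m(x)$ for $1\le m\le M$. Given $Z_x=m$, the intensity has the $\mathcal N\{\mu_m(x),\sigma_m^2(x)\}$ density $f_m(x,\cdot)$.

We assume no smoothness of $\pi_m$. In particular, the $\pi_m$ may be the indicators of an arbitrary partition of $\mathbb T$, which we call a *fixed anatomy*.

A filter is a probability mass function $K$ on $\mathbb Z^d$. It acts by $Ku(x)=\sum_zK(z)u(x+z)$, and $K^j$ denotes its $j$th convolution power. We write $\|u\|=\sup_x|u(x)|$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and on the constants in the assumptions. Every statement is for sufficiently small $\delta$.

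### 2.2 The KEM Algorithm with a Fixed Filter

Start from $p_{m,0}\equiv1/M$. The E step and the M step for the class probabilities are

$$
r_{m,t}(x)=\frac{p_{m,t}(x)f_m(x,Y_x)}{\sum_{k}p_{k,t}(x)f_k(x,Y_x)},\qquad p_{m,t+1}=Kr_{m,t}. \tag{2.1}
$$

We hold the densities $f_m$ fixed during the iteration. The full KEM algorithm also updates the means with the filter $K$, but at low contrast that update cannot estimate them. Indeed, it forces $\sum_mp_m\hat\mu_m=KY$, which fluctuates on the scale of the noise and not on that of the contrast. The densities must therefore come from a wider window, as in Section 3.3.

When $M=2$, class 2 is the vessel. We then write $\pi=\pi_2$, $r_t=r_{2,t}$, $\psi_t=\operatorname{logit}r_t$ and $\ell(x)=\log\{f_2(x,Y_x)/f_1(x,Y_x)\}$. Let $\operatorname{expit}$ be the inverse of $\operatorname{logit}$. Then (2.1) becomes $\psi_0=\ell$ and

$$
\psi_{t+1}=T\psi_t,\qquad Tu=\ell+\mathcal Mu,\qquad \mathcal Mu=\operatorname{logit}(K\operatorname{expit}u). \tag{2.2}
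$$

A voxel is labeled as vessel when $r_t(x)>1/2$.

### 2.3 Asymptotic Properties in Three Dimensions

We use the following conditions, in which $C_0$ is fixed.

- **(C1)** (*Filter*) $K$ has finite support, is symmetric about $0$, and is positive at $0$ and at the $2d$ neighbors of $0$.
- **(C2)** (*Image Size*) $n\ge1/\delta$ and $\log N\le\delta^{-1/100}$.
- **(C3)** (*Low Contrast*) The $\ell(x)$ are independent and $E\exp\{|\ell(x)|/(C_0\delta)\}\le2$. Moreover,
$$
|E\ell(x)-\delta^2a(x)s(x)|\le C_0\delta^3,\qquad|\operatorname{var}\ell(x)-\delta^2a(x)|\le C_0\delta^3,
$$
where $1/C_0\le a\le C_0$, $|a(x)-a(y)|\le C_0\delta|x-y|$ and $S:=\|s\|\le1/2$.

Condition (C1) covers the normalized truncated Gaussian filters used in practice. Condition (C3) covers the two-class mixture with
$$
\mu_2=\mu_1+\delta a_1\sigma_1,\qquad\sigma_2=(1+\delta a_2)\sigma_1,
$$
provided that $a=a_1^2+2a_2^2$ is as required. The functions $\mu_1$ and $\sigma_1$ are arbitrary. To see this, put $y=(Y_x-\mu_1)/\sigma_1$. Then $\ell=\delta\{a_1y+a_2(y^2-1)\}+O\{\delta^2(1+y^2)\}$, and both Kullback–Leibler divergences between the classes equal $\delta^2a/2+O(\delta^3)$. Hence (C3) holds with $s=\pi-1/2$.

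For $d=3$, define
$$
G=\sum_{j\ge1}K^j(0)\in(0,\infty),
$$
and consider the deterministic equation

$$
\operatorname{logit}q=\operatorname{logit}Kq+\delta^2a\,\{s-(1+2G)(q-1/2)\}. \tag{2.3}
$$

**Theorem 1.** *Let $d=3$ and assume (C1)–(C3). Then (2.3) has a unique solution $q:\mathbb T\to(0,1)$. With probability at least $1-1/N$, both of the following hold.*

*(i) For every $t\ge C\delta^{-2}\log(1/\delta)$,*
$$
\|r_t-q\|\le C\big(\sqrt{\delta\log N}+S\delta^{1/5}\big).
$$

*(ii) Let $0\le\varepsilon\le c$, and let $(\psi_t)$ be any sequence, possibly data dependent, with $\|\psi_{t+1}-T\psi_t\|\le\varepsilon\delta^2$. Then $r_t=\operatorname{expit}\psi_t$ obeys the same bound plus $C\varepsilon$, for every $t\ge C\delta^{-2}\{\log(1/\delta)+\|\psi_0\|\}$.*

The proof is in Appendix B. Let $\Sigma$ be the covariance matrix of $K$. In units of $1/\delta$ voxels, (2.3) is a finite-difference form of
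$$
\tfrac12\operatorname{tr}(\Sigma\nabla^2q)+aq(1-q)\{s-(1+2G)(q-1/2)\}=0 .
$$
The algorithm thus creates its own bandwidth, of order $1/\delta$. Where $\pi$ is nearly constant on that scale, the output is close to
$$
\frac{\pi+G}{1+2G}.
$$
For the uniform $3\times3\times3$ filter, $G\approx0.21$. The interior of a faint vessel is then displayed at about $0.85$, and the background at about $0.15$.

### 2.4 Asymptotic Properties in Two Dimensions

The next two theorems concern tissues of equal variance. Specifically, let

$$
Y_x=b(x)+\sigma(x)(\delta\alpha_{Z_x}+\xi_x),\qquad0=\alpha_1<\dots<\alpha_M=1. \tag{2.4}
$$

Here the levels $\alpha_m$ are fixed, the functions $b$ and $\sigma>0$ are arbitrary, and the $\xi_x$ are independent standard normal variables, independent of the labels. The algorithm uses the true densities.

**Theorem 2.** *Let $d=2$ and $M=2$ in (2.4). Assume (C1) and $1/\delta\le n\le\delta^{-C_0}$, and put $\Lambda=\log(1/\delta)$. There is a stationary Gaussian field $\chi$, linear in $\xi$ and independent of the labels, with $\Lambda\operatorname{var}\chi(x)\to1$ and the following property. For each $x$, with probability at least $1-C/\Lambda$,*
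$$
|\psi_t(x)-\chi(x)|\le C/\Lambda\quad\text{for all labelings and all }t\ge C\delta^{-2}.
$$
*Consequently, for any such $t$ and any labeling,*
$$
\sqrt{\log(1/\delta)}\;\operatorname{logit}r_t(x)\stackrel d\longrightarrow\mathcal N(0,1)\qquad\text{as }\delta\to0,
$$
*and the probability of misclassifying $x$ tends to $1/2$.*

The proof is in Appendix C. The failure occurs even if one tissue fills the whole slice. No other threshold helps, because the limit law is the same for both tissues. The fault lies with the algorithm and not with the data, since averaging many more than $\delta^{-2}$ pixels would identify the tissue.

### 2.5 More Than Two Tissues

**Theorem 3.** *Let $d=3$ and $M\ge3$ in (2.4), and assume (C1) and (C2). For any class probabilities, both of the following hold with probability at least $1-2/N$.*

*(i) For $1<m<M$ and all $t\ge1/\delta$,*
$$
\|r_{m,t}\|\le\exp\{-K(0)\alpha_m(1-\alpha_m)\delta^2t/2\}.
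$$

*(ii) For all $t\ge\delta^{-4}$ we have $\|r_{M,t}-q\|\le C\delta^{1/5}$, where $q$ solves (2.3) with $a=1$ and $s=\sum_m\pi_m\alpha_m-1/2$.*

The proof is in Appendix D. By part (i), an intermediate tissue is erased even when it fills the whole volume, so labeling by the largest posterior probability fails. By part (ii), the information survives in the value of $r_{M,t}$.

## 3. VESSEL RECONSTRUCTION

For a fixed anatomy, call a voxel *$R$-deep* if all voxels within distance $R$ of it belong to its class. When $M=2$, let $V$ be the set of vessel voxels. The results of this section are proved in Appendix E.

### 3.1 Accuracy and Resolution

**Corollary 1.** *Suppose that the algorithm uses the true densities. On the event and at the times of Theorem 1(i), the following hold.*

*(i) For a fixed anatomy, every $(C/\delta)$-deep voxel is labeled correctly.*

*(ii) If $V$ fills at most a fraction $c$ of every cube of side $\lceil1/\delta\rceil$, then no voxel is labeled as vessel.*

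*(iii) If $|\pi(x)-\pi(y)|\le\varepsilon\delta|x-y|$, then $\|(1+2G)r_t-G-\pi\|\le C(\varepsilon+\delta^{1/5})$.*

*In the setting of Theorem 3(ii) with a fixed anatomy, rounding $(1+2G)r_{M,t}-G$ to the nearest $\alpha_m$ labels every $(C/\delta)$-deep voxel correctly.*

By part (i), a vascular tree with radii at least $C/\delta$ is reconstructed with unbroken center lines, and no false detection lies farther than $C/\delta$ from it. By part (ii), an isolated straight vessel whose radius is a small multiple of $1/\delta$ is missed. The resolution is therefore of exact order $1/\delta$. Part (iii) gives a uniformly consistent estimator of $\pi$ from a window of 27 voxels.

### 3.2 Minimax Resolution through Tempering

The effective bandwidth is set by the size of $\ell$. It can therefore be tuned by raising the densities to a power, without enlarging the filter.

**Corollary 2.** *Let $d=3$, assume (C1), and consider (2.4) with $M=2$, a fixed anatomy, and a small contrast $\Delta$ in place of $\delta$. Suppose that $n\ge1/\Delta$ and $\log N\le\Delta^{-1/200}$, and put*
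$$
R_*=(\Delta^{-2}\log N)^{1/3}.
$$
*Run (2.1) with $f_m^{\delta/\Delta}$ in place of $f_m$, where $\delta=c/R_*$, for at least $C\delta^{-2}\log(1/\delta)$ steps. With probability at least $1-1/N$, all $CR_*$-deep voxels are labeled correctly. Conversely, for every method there is an anatomy on which, with probability at least $1/2$, some $cR_*$-deep voxel is mislabeled.*

### 3.3 Unknown Background and Noise Level

**Corollary 3.** *Let $d=3$, assume (C1) and (C2), and consider (2.4) with $M=2$, a fixed anatomy and $1/C_0\le\sigma\le C_0$. Let $1/\delta\le n_0\le n$. Suppose that on every cube of side $n_0$, the functions $b$ and $\sigma$ vary by at most $\delta^{3/2}$ and $V$ fills at most a fraction $c$. Replace $b(x)$ and $\sigma(x)$ by the sample mean and standard deviation over such a cube containing $x$. Then Corollary 1(i) holds with probability at least $1-2/N$.*

## 4. CONCLUDING REMARKS

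We have determined the low-contrast behavior of the KEM update for the class probabilities with a fixed filter. In 3D it recovers faint vessels and, after tempering, attains the minimax resolution. In 2D, with the true densities, it carries no information in the limit. Its 3D output should not be read as a calibrated probability, because it is shrunk by the factor $1+2G$ and excludes intermediate tissues. An affine correction repairs both defects.

The results have limits. The means and variances are not updated inside the iteration, the contrast-to-noise ratio is treated as known, and the noise is independent across voxels. The statements are asymptotic, and the 2D limit is approached only at a logarithmic rate. Three or more tissues with unequal variances are not covered, and we leave that case open.

## APPENDIX A. Three Lemmas

We identify functions on $\mathbb T$ with periodic functions on $\mathbb Z^d$. The symbols $\nabla$ and $\nabla^2$ denote first and second differences along the coordinate axes. Under (C1),

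$$
|\nabla^iK^j(z)|\le Cj^{-(d+i)/2}e^{-c|z|^2/j},\qquad i=0,1,2,\quad j\ge1. \tag{A.1}
$$

For $i=0,1$, see Hebisch and Saloff-Coste (1993). The case $i=2$ follows by convolution. Consequently,

$$
\|\nabla^iK^ju\|\le Cj^{-i/2}\|u\|,\qquad\|K^j(uw)-uK^jw\|\le C\sqrt j\,\|\nabla u\|\,\|w\|. \tag{A.2}
$$

Condition (C1) also shows that $\hat K(\omega)=\sum_zK(z)\cos(\omega^\top z)$ satisfies
$$
c|\omega|^2\le1-|\hat K|\le1-\hat K\le C|\omega|^2\qquad\text{on }[-\pi,\pi]^d.
$$

Define the local covariance
$$
\Gamma(u,w)=K(uw)-Ku\,Kw=\tfrac12\sum_{z,z'}K(z)K(z')\,D_{zz'}u\,D_{zz'}w,
$$
where $D_{zz'}u=u(\cdot+z)-u(\cdot+z')$. Put $\Gamma(u)=\Gamma(u,u)$. If $\|\nabla u\|\le1$, then

$$
\mathcal Mu=Ku-\tfrac12\tanh(u/2)\,\Gamma(u)+O(\|\nabla u\|^3). \tag{A.3}
$$

This follows by expanding $\operatorname{expit}$ around $Ku(x)$ and inverting, since $\operatorname{expit}''/\operatorname{expit}'=-\tanh(\cdot/2)$. The remainder is uniform in the size of $u$. Indeed, $\operatorname{expit}'''=O(\operatorname{expit}')$, and $\operatorname{expit}'$ changes by a bounded factor over an interval of bounded length.

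**Lemma 1 (Comparison).** *The map $\mathcal M$ is odd and order preserving, and $\mathcal M(u+B)\le\mathcal Mu+B$ for constants $B\ge0$. Suppose that $Tw\le w-2\gamma$ and $\psi_{t+1}\le T\psi_t+\gamma$ for some $\gamma>0$. If $\psi_{t_0}\le w+B$, then $\psi_{t_0+t}\le w+\max(B-t\gamma,0)$ for all $t\ge0$.*

*Proof.* The first two properties are immediate. The third is Jensen's inequality for the concave function
$$
p\mapsto\operatorname{expit}(\operatorname{logit}p+B)=\frac{e^Bp}{1+(e^B-1)p}.
$$
Thus $\psi_t\le w+B$ with $B\ge0$ implies $\psi_{t+1}\le Tw+B+\gamma\le w+B-\gamma$. Induction finishes the proof. ∎

The next lemma is deterministic. It averages the residual of a test function by changing the function slightly.

**Lemma 2 (Averaging).** *Write $\ell=\zeta+\nu$, and let $(\kappa+I-K)\chi=\zeta$ with $\kappa>0$. Let $\phi:\mathbb Z^d\to\mathbb R$, let $\theta\le c$, and let $1\le\tau\le\theta^{-2}$ be an integer. Assume*
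$$
\|\nabla\chi\|+\|\nabla\phi\|\le\theta,\qquad\kappa+\kappa\|\chi\|+\|\nu\|+\|\nabla^2\phi\|\le\theta^2.
$$
*Put $u=\chi+\phi$. There is a function $w$ with $\|w-u\|\le C\tau\theta^2$ such that*

$$
Tw-w=\kappa\chi+K^\tau\{\nu+(K-I)\phi\}-\tfrac12\tanh(u/2)H+O(\theta^3\sqrt\tau), \tag{A.4}
$$

*where $H=K^\tau\Gamma(\chi)+2\Gamma(K^\tau\chi,\phi)+\Gamma(\phi)$.*

*Proof.* By (A.3), the residual $\mathcal R=Tu-u$ is
$$
\mathcal R=\kappa\chi+\nu+(K-I)\phi-\tfrac12\tanh(u/2)\Gamma(u)+O(\theta^3).
$$
The symmetry of $K$ gives $\|(K-I)\phi\|\le C\|\nabla^2\phi\|$, so $\|\mathcal R\|\le C\theta^2$. Set $w=u+e$ with $e=\sum_{0\le j<\tau}K^j\mathcal R$. By (A.2), $\|e\|\le C\tau\theta^2$ and $\|\nabla e\|\le C\sqrt\tau\theta^2\le C\theta$. Applying (A.3) to $w$ and $u$ gives
$$
Tw-w=\mathcal R+(K-I)e+O(\theta^2\|e\|+\theta\|\nabla e\|+\theta^3)=K^\tau\mathcal R+O(\theta^3\sqrt\tau).
$$
Now apply the second bound in (A.2) to $K^\tau\mathcal R$. It lets us move $\tanh(u/2)$ and the differences $D_{zz'}\phi$ outside $K^\tau$. It also lets us replace $\kappa K^\tau\chi$ by $\kappa\chi$. Each change costs $O(\theta^3\sqrt\tau)$, and (A.4) follows. ∎

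For the last lemma, put $\beta_\tau=\tau^{-1/2}$ if $d=3$, and $\beta_\tau=1+\log\{1/(\kappa\tau)\}$ if $d=2$.

**Lemma 3 (Noise).** *Let $\zeta(x)$, $x\in\mathbb T$, be independent and centered, with $E\exp\{|\zeta(x)|/(C\delta)\}\le2$. Let $n^{-2}\le\kappa\le1/\tau\le1$ and $\chi=(\kappa+I-K)^{-1}\zeta$. For each $x$ and $\lambda\ge1$, with probability at least $1-Ce^{-\lambda}$,*
$$
|\chi(x)|\le C\delta(\kappa^{(d-4)/4}\sqrt\lambda+\beta_1\lambda),\qquad|\nabla\chi(x)|\le C\delta\sqrt{\beta_1}\,\lambda,
$$
$$
|\nabla K^\tau\chi(x)|\le C\delta\sqrt{\beta_\tau}\,\lambda,\qquad|K^\tau\Gamma(\chi)(x)-EK^\tau\Gamma(\chi)(x)|\le C\delta^2\beta_\tau\lambda^2.
$$

*Proof.* For a vector $f$ and a symmetric matrix $A$, each of the bounds

$$
|f^\top\zeta|\le C\delta(\|f\|_2\sqrt\lambda+\|f\|\lambda),\qquad|\zeta^\top A\zeta-E\zeta^\top A\zeta|\le C\delta^2\|A\|_F\lambda^2 \tag{A.5}
$$

holds with probability at least $1-2e^{-\lambda}$. Here $\|A\|_F$ is the Frobenius norm. The first bound is Bernstein's inequality, and the second follows from Proposition 1.1 of Götze et al. (2021).

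Write $\chi=g*\zeta$, where $\hat g=(\kappa+1-\hat K)^{-1}$. Let $\langle\cdot\rangle$ denote the average over the $N$ Fourier frequencies. Put $h(\omega)=(\kappa+|\omega|^2)^{-1}$, so that $\hat g\le Ch$. Split $h=h_<+h_>$ according to whether $|\omega|\le\tau^{-1/2}$. Since $n\sqrt\kappa\ge1$, comparison with integrals gives
$$
\langle h\rangle\le C\beta_1,\quad\langle h^2\rangle\le C\kappa^{(d-4)/2},\quad\langle h_<\rangle\le C\beta_\tau,\quad\langle h_>^2\rangle\le C\tau^{(4-d)/2},\quad\langle\hat K^{2\tau}\rangle\le C\tau^{-d/2}.
$$
Because $h_>\le\tau$ and $\tau^{1-d/2}\le\beta_\tau$, we also have

$$
\langle h\hat K^{2\tau}\rangle\le C\beta_\tau. \tag{A.6}
$$

The three linear bounds now follow from (A.5), Parseval's identity and $\|g\|\le C\langle h\rangle$.

For the quadratic bound, it suffices to treat $K^\tau(D_{zz'}\chi)^2(x)=\zeta^\top A\zeta$. Let $R$ be the autocorrelation of $D_{zz'}g$, so that $0\le\hat R\le Ch$. Then
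$$
\|A\|_F^2=\sum_{y,y'}K^\tau(y)K^\tau(y')R(y-y')^2\le C\big\langle\!\big\langle h(\omega)h(\omega')\hat K(\omega+\omega')^{2\tau}\big\rangle\!\big\rangle.
$$
The $h_<h_<$ term is at most $C\beta_\tau^2$. The mixed terms are at most $C\beta_\tau\tau^{1-d/2}$. By the Cauchy–Schwarz inequality, the $h_>h_>$ term is at most $C\langle h_>^2\rangle\langle\hat K^{2\tau}\rangle\le C\tau^{2-d}$. Hence $\|A\|_F\le C\beta_\tau$. ∎

We also record that

$$
E\Gamma(\chi)(x)=\sum_{y\in\mathbb T}\Gamma(g)(x-y)\operatorname{var}\zeta(y),\qquad\sum_{y\in\mathbb T}\Gamma(f)(y)=\langle(1-\hat K^2)|\hat f|^2\rangle. \tag{A.7}
$$

## APPENDIX B. Proof of Theorem 1

Write $L=\log N$ and $v(x)=(1+2G)\delta^2a(x)$.

**Step 1: the deterministic equation.** In terms of $\phi=\operatorname{logit}q$, equation (2.3) reads

$$
\phi+\tfrac12v\tanh(\phi/2)=\mathcal M\phi+\delta^2as. \tag{B.1}
$$

At each voxel, the left side is an increasing bijection of $\phi(x)$. Inverting it turns (B.1) into a fixed point equation for a continuous, order preserving map. Define $B$ by $\tanh(B/2)=2S/(1+2G)$. Since $G>0$, we have $B\le CS$. The map sends $[-B,B]^{\mathbb T}$ into itself, so it has a fixed point there.

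Suppose that two solutions have $\max(\phi-\phi')=B'>0$. At a maximizer, the left sides of (B.1) differ by more than $B'$. By Lemma 1, the right sides differ by at most $B'$. This contradiction proves uniqueness.

Thus $q$ is bounded away from $0$ and $1$. Put $q^\circ=1/2+s/(1+2G)$. By the mean value theorem, (2.3) can be written as
$$
q=(1-\lambda)Kq+\lambda q^\circ,\qquad c\delta^2\le\lambda(x)\le C\delta^2.
$$
Let $(X_j)$ be the random walk with steps drawn from $K$, started at $x$. Stop it with probability $\lambda(y)$ at each visit to $y$, and call the stopping time $\varsigma$. Then

$$
q(x)=E_xq^\circ(X_\varsigma),\qquad E_x|X_\varsigma-x|^2\le CE_x\varsigma\le C\delta^{-2}. \tag{B.2}
$$

Also $\|q-Kq\|\le C\delta^2$. Apply (A.2) to the identity $q=K^Jq+\sum_{j<J}K^j(q-Kq)$ with $J=\lceil\delta^{-2}\rceil$. This gives, first for $q$ and then for $\phi$,

$$
\|\nabla\phi\|\le C\delta,\qquad\|\nabla^2\phi\|\le C\delta^2\log(1/\delta). \tag{B.3}
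$$

**Step 2: the noise.** Take $\nu=E\ell$, $\zeta=\ell-\nu$, $\kappa=\delta^2$ and $\tau=\lceil\delta^{-9/10}\rceil$. We first compute $E\Gamma(\chi)$. Let $g_J=\sum_{0\le j<J}K^j$, now with $J=\lceil\delta^{-4/5}\rceil$. We have
$$
\hat g-\hat g_J=\hat g\,(\hat K^J-\kappa\hat g_J),\qquad|\hat g_J|\le J.
$$
By (A.6) and (A.7), $\sum\Gamma(g-g_J)\le CJ^{-1/2}$ and $\sum\Gamma(g)\le C$. The Cauchy–Schwarz inequality then gives $\sum|\Gamma(g)-\Gamma(g_J)|\le CJ^{-1/4}\le C\delta^{1/5}$.

The support of $g_J$ has diameter $O(J)=o(n)$, so it does not wrap around the torus. Therefore
$$
\sum\Gamma(g_J)=\int_{[-\pi,\pi]^3}(1-\hat K^J)^2\,\frac{1+\hat K}{1-\hat K}\,\frac{d\omega}{(2\pi)^3}=1+2G+O(J^{-1/2}).
$$
For $|y-x|\le CJ$, (C3) gives $\operatorname{var}\zeta(y)=\delta^2\{a(x)+O(\delta^{1/5})\}$. Hence $E\Gamma(\chi)=v+O(\delta^{11/5})$ by (A.7). In addition, $K^\tau v=v+O(\delta^3\sqrt\tau)$.

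Apply Lemma 3 with $\lambda=3L$ at every voxel. By (C2), with probability at least $1-1/N$,

$$
\begin{gathered}
\|\ell\|\le1,\qquad\|\chi\|\le C\sqrt{\delta L},\qquad\|\nabla\chi\|\le C\delta L,\\
\|\nabla K^\tau\chi\|\le\delta^{6/5},\qquad\|K^\tau\Gamma(\chi)-v\|\le C\delta^{11/5}.
\end{gathered} \tag{B.4}
$$

The rest of the proof is deterministic on this event.

**Step 3: barriers.** Let $\eta_0=C_1(\sqrt{\delta L}+S\delta^{1/5}+\varepsilon)$ with $C_1$ large. For small $\delta$ and $\varepsilon$ we have $\eta_0\le1$. For $\eta\in[\eta_0,1]$, apply Lemma 2 to $\phi+\eta$ with $\theta=C\delta L$, and call the resulting function $w_\eta$. The hypotheses hold by (B.3) and (B.4). Condition (C2) gives $\tau\theta^2\le\delta$ and $\theta^3\sqrt\tau\le\delta^{5/2}$.

By (B.1), (A.3) and (C3),
$$
\nu+(K-I)\phi=\tfrac12\tanh(\phi/2)\{v+\Gamma(\phi)\}+O(\delta^3).
$$
The main term on the right has gradient $O\{\delta^3\log(1/\delta)\}$, so $K^\tau$ changes it by $O(\delta^{5/2})$. By (B.3) and (B.4), $H=v+\Gamma(\phi)+O(\delta^{11/5})$. Finally, $u=\chi+\phi+\eta$ satisfies $u-\phi\ge\eta/2$ and $|u|\le C(S+\eta)$. Substituting in (A.4),
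$$
Tw_\eta-w_\eta=-\tfrac12\{\tanh(u/2)-\tanh(\phi/2)\}\{v+\Gamma(\phi)\}+O\{\delta^2\sqrt{\delta L}+(S+\eta)\delta^{11/5}\}.
$$
The first term is at most $-3c\delta^2\eta$, where $c$ does not depend on $C_1$. For large $C_1$ and small $\delta$, we obtain
$$
Tw_\eta\le w_\eta-2c\delta^2\eta,\qquad\varepsilon\delta^2\le c\delta^2\eta.
$$

**Step 4: iteration.** By Lemma 1, $\psi_t\le w_1$ for all $t\ge C\delta^{-2}(1+\|\psi_0\|)$. If $\eta/2\ge\eta_0$, then $w_\eta\le w_{\eta/2}+\eta$. Thus a further $C\delta^{-2}$ steps improve the bound $\psi_t\le w_\eta$ to $\psi_t\le w_{\eta/2}$. After $O\{\log(1/\delta)\}$ halvings, $\psi_t\le\phi+C\eta_0$ at all later times.

Changing the signs of $\ell$, $\psi_t$, $\chi$, $s$ and $\phi$ preserves all hypotheses and gives the lower bound. This proves (ii). Part (i) is the case $\varepsilon=0$, $\psi_0=\ell$. ∎

## APPENDIX C. Proof of Theorem 2

Here $\ell=\zeta+\nu$ with $\zeta=\delta\xi$ and $\nu(x)=\delta^2(\alpha_{Z_x}-1/2)$. The labels enter the proof only through $\|\nu\|\le\delta^2/2$. By translation, it suffices to consider the origin.

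**Step 1: the Gaussian field.** For $\chi=(\kappa+I-K)^{-1}\zeta$, (A.7) gives
$$
v(\kappa):=E\Gamma(\chi)=\delta^2\langle(1-\hat K^2)\hat g^2\rangle,\qquad\operatorname{var}\chi=\delta^2\langle\hat g^2\rangle.
$$
Let $\kappa/(\delta^2\Lambda)$ range over a compact subset of $(0,\infty)$. Then $n\sqrt\kappa\to\infty$, so these averages are asymptotic to integrals. Put $c_K=2\pi\sqrt{\det\Sigma}$. Since $1-\hat K(\omega)\sim\omega^\top\Sigma\omega/2$ at the origin, we have, uniformly,
$$
v(\kappa)\sim\frac{\delta^2}{c_K}\int_0^1\frac{2y\,dy}{(\kappa+y)^2}\sim\frac{4\delta^2\Lambda}{c_K},\qquad\operatorname{var}\chi\sim\frac{\delta^2}{c_K\kappa}.
$$
By continuity, we can choose $\kappa\sim\delta^2\Lambda/c_K$ such that $v:=v(\kappa)=4\kappa$. Then $\operatorname{var}\chi\sim1/\Lambda$.

**Step 2: the noise.** Let $\tau=\lceil\delta^{-2}\Lambda^{-12}\rceil$ and $R=\Lambda^2/\delta$. Then $\beta_1\le C\Lambda$ and $\beta_\tau\le C\log\Lambda$. Apply Lemma 3 with $\lambda=3\log N\le C\Lambda$. With probability at least $1-1/N$,

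$$
\|\zeta\|\le1,\qquad\|\chi\|\le C,\qquad\|\nabla\chi\|\le C\delta\Lambda^{3/2}. \tag{C.1}
$$

We need better bounds on the disc $|x|\le2R$. Cover it by a net of spacing $\delta^{-1}\Lambda^{-10}$ with $O(\Lambda^{24})$ points, and apply Lemma 3 with $\lambda=25\log\Lambda$ at these points. By (C.1) and (A.2), the functions $\chi$, $\delta^{-1}\nabla K^\tau\chi$ and $\delta^{-2}K^\tau\Gamma(\chi)$ vary by $O(1/\Lambda)$ over a cell of the net. Hence, with probability at least $1-C/\Lambda$, we have (C.1) and

$$
|\chi|\le\Lambda^{-2/5},\qquad|\nabla K^\tau\chi|^2+|K^\tau\Gamma(\chi)-v|\le C\delta^2(\log\Lambda)^3\qquad\text{on }|x|\le2R. \tag{C.2}
$$

This event depends on $\xi$ alone.

**Step 3: a barrier on $\mathbb Z^2$.** Define
$$
\Phi(x)=\Lambda^4\big\{(1+|x|^2/R^2)^{1/2}-1\big\},\qquad\eta=C_1/\Lambda.
$$
Then $\|\nabla\Phi\|\le\delta\Lambda^2$ and $\|\nabla^2\Phi\|\le\delta^2$. Apply Lemma 2 to $\phi=\Phi+\eta$ with $\theta=2\delta\Lambda^2$. Writing $u=\chi+\Phi+\eta$, we obtain $w=u+O(\Lambda^{-8})$ with

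$$
Tw-w\le\kappa\chi-\tfrac12\tanh(u/2)H+C\delta^2. \tag{C.3}
$$

First let $|x|>R$. Then $\tanh(u/2)\ge1/2$ and $\Gamma(\Phi)\ge c\delta^2\Lambda^4$. By (C.1), $H\ge c\delta^2\Lambda^4-C\delta^2\Lambda^{7/2}$ and $\kappa\chi\le C\delta^2\Lambda$. So the right side of (C.3) is at most $-2\delta^2$.

Now let $|x|\le R$. By (C.2),
$$
H=v+\Gamma(\Phi+K^\tau\chi)+O\{\delta^2(\log\Lambda)^3\}\ge v-\delta^2\Lambda^{1/5}.
$$
If $u(x)<0$, then $\Phi(x)\le1$, so $|\nabla\Phi|\le C\delta$ near $x$. In that case we also have $H\le v+\delta^2\Lambda^{1/5}$.

Put $z=\chi+\eta$, so that $z\le u$ and $|z|\le2\Lambda^{-2/5}$. Use the lower bound on $H$ when $u\ge0$, and the upper bound when $u<0$. In both cases,
$$
\tanh(u/2)H\ge v\tanh(z/2)-\delta^2\Lambda^{1/5}|z|\ge2\kappa z-C\delta^2\Lambda^{-1/5}.
$$
The last step uses $v=4\kappa$ and $v|z|^3\le C\delta^2\Lambda^{-1/5}$. The terms in $\chi$ now cancel in (C.3). For large $C_1$, this leaves
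$$
Tw-w\le-\kappa\eta+C\delta^2\le-2\delta^2.
$$

**Step 4: conclusion.** We have $Tw\le w-2\delta^2$ on all of $\mathbb Z^2$, and $\psi_0\le w+C$ by (C.1). Lemma 1 gives
$$
\psi_t(0)\le w(0)\le\chi(0)+C/\Lambda\qquad\text{for }t\ge C\delta^{-2}.
$$
The lower bound follows by changing signs. The remaining claims hold because $\chi(0)$ is centered normal, is independent of the labels, and has standard deviation asymptotic to $\Lambda^{-1/2}\gg\Lambda^{-1}$. ∎

## APPENDIX D. Proof of Theorem 3

Put $L=\log N$ and $y(x)=\xi_x+\delta\alpha_{Z_x}$. Except with probability $O(N^{-2})$, we have $\|y\|\le C\sqrt L$. The idea is to show that $\log r_{m,t}(x)$ is the value at $\alpha_m$ of a strongly convex function.

**Step 1: a path representation.** The E step can be written as
$$
r_{m,t}=p_{m,t}\exp(\delta\alpha_my-\delta^2\alpha_m^2/2)/D_t.
$$
The normalizer $D_t$ is a convex combination of these exponentials, so $\|\log D_t\|\le C\delta\sqrt L$. Let $P_x$ be the law of the $K$-walk started at $x$. Unrolling the recursion gives $\log r_{m,t}(x)=F(\alpha_m)$, where
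$$
F(\alpha)=\log E_x\Big[M^{-1}\prod_{j=0}^t\frac{\exp\{\delta\alpha y(X_j)-\delta^2\alpha^2/2\}}{D_{t-j}(X_j)}\Big],\qquad0\le\alpha\le1.
$$
Here the data and the $D_j$ are held fixed. Differentiating twice,

$$
F''(\alpha)=\delta^2\{\operatorname{var}_Q(W)-(t+1)\},\qquad W=\sum_{j=0}^ty(X_j). \tag{D.1}
$$

The law $Q$ has a density proportional to $\exp\sum_jU_j(X_j)$ with respect to $P_x$, where $\|U_j\|\le\lambda:=C\delta\sqrt L$. In particular, the path is a Markov chain under $Q$.

**Step 2: the variance along a bridge.** Let $k=\lceil\delta^{-1/5}\rceil$, and define
$$
\mathcal V(x,x')=\operatorname{var}_{P_x}\Big\{\sum_{j=1}^ky(X_j)\,\Big|\,X_k=x'\Big\}\le Ck^2L.
$$
We claim that, except with probability $O(N^{-2})$,

$$
\min_xE_x\mathcal V(x,X_k)\ge\{1+2K(0)-o(1)\}k. \tag{D.2}
$$

Take $x=0$, and let $l(z)$ count the visits to $z$ at times $1,\dots,k$. Since $k=o(n)$, the walk cannot wrap around the torus. We have $E_0\mathcal V(0,X_k)=y^\top Ay$ with $A=E_0\operatorname{cov}(l\mid X_k)$, and $0\preceq A\preceq E_0ll^\top$.

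Put $f=\sum_{j=0}^kK^j$. The Markov property gives
$$
E_0\,l(z)l(z')\le f(z)f(z'-z)+f(z')f(z-z').
$$
By (A.1), $\|K^j\|_2\le C(1+j)^{-3/4}$. Hence $\|A\|_F\le2\|f\|_2^2\le C\sqrt k$.

To bound the trace, let $\mathcal E$ be the event that $K^k(X_k)\ge k^{-7/4}$. Splitting according to whether $|X_k|\le k^{11/20}$ shows that $P_0(\mathcal E^c)\le Ck^{-1/10}$. We have
$$
\operatorname{tr}A\ge E_0\big[\{\|l\|_2^2-\|E_0(l\mid X_k)\|_2^2\}1_{\mathcal E}\big].
$$
Now $\|l\|_2^2\ge k+2\,\#\{1\le j<k:X_{j+1}=X_j\}$. This lower bound is at most $3k$ and has mean $k+2(k-1)K(0)$. Furthermore, by the triangle inequality,
$$
\begin{aligned}
E_0\big\{\|E_0(l\mid X_k)\|_2^21_{\mathcal E}\big\}
&\le k^{7/4}\sum_{z,x'}\Big\{\sum_{j=1}^kK^j(z)K^{k-j}(x'-z)\Big\}^2\\
&\le k^{7/4}\Big(\sum_{j=1}^k\|K^j\|_2\|K^{k-j}\|_2\Big)^2\le Ck^{3/4}.
\end{aligned}
$$
Thus $\operatorname{tr}A\ge\{1+2K(0)-o(1)\}k$.

By (A.5) and a union bound, $|\xi^\top A\xi-\operatorname{tr}A|\le C\sqrt kL^2=o(k)$ for all starting points, except with probability $O(N^{-2})$. Finally, $(y-\xi)^\top A(y-\xi)\le\delta^2k^2=o(k)$. The triangle inequality for the seminorm defined by $A$ proves (D.2).

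**Step 3: from bridges to $Q$.** Let $B=\lfloor t/k\rfloor$ and condition on $X_0,X_k,\dots,X_{Bk}$. Under $Q$, the pieces of the path between these times, and the final piece, are then independent. Each full piece has density at least $e^{-2k\lambda}$ with respect to the corresponding bridge of the $K$-walk. A variance is the minimum mean squared deviation from a constant, so
$$
\operatorname{var}_Q(W)\ge e^{-2k\lambda}\sum_{i=0}^{B-1}E_Q\mathcal V(X_{ik},X_{(i+1)k}).
$$

The Kullback–Leibler divergence of $Q$ from $P_x$ is at most $2(t+1)\lambda$. Apply the chain rule and Pinsker's inequality. They show that the $Q$-law of $X_{(i+1)k}$ given $X_{ik}$ is within $C\sqrt{k\lambda}$ of $K^k(\cdot-X_{ik})$ in total variation, on average over $i$ and $X_{ik}$. By (D.2),
$$
\operatorname{var}_Q(W)\ge e^{-2k\lambda}Bk\{1+2K(0)-o(1)-CkL\sqrt{k\lambda}\}.
$$
By (C2), both $k\lambda$ and $kL\sqrt{k\lambda}$ tend to zero. For $t\ge1/\delta$, the right side is therefore at least $\{1+K(0)\}(t+1)$.

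By (D.1), $F''\ge K(0)\delta^2t$ on $[0,1]$. The values $F(0)$ and $F(1)$ are logarithms of probabilities, so they are nonpositive. Hence $F(\alpha)\le-K(0)\delta^2t\,\alpha(1-\alpha)/2$, which is (i).

**Step 4: the surviving classes.** By (i), the intermediate classes have total posterior probability at most $\delta^3$ at every voxel from time $t_1=\lceil C\delta^{-2}\log(1/\delta)\rceil$ on. Put $\psi_t=\log(r_{M,t}/r_{1,t})$ and $\ell=\delta y-\delta^2/2$. For $t\ge t_1$,
$$
\psi_{t+1}=\ell+\log(Kr_{M,t}/Kr_{1,t})=T\psi_t+O(\delta^3).
$$
The first equality holds for all $t$ and gives $\|\psi_{t_1}\|\le(t_1+1)\|\ell\|\le\delta^{-3/2}$. This $\ell$ satisfies (C3) with the stated $a$ and $s$. Theorem 1(ii), started at time $t_1$ with $\varepsilon=C\delta$, proves (ii). ∎

## APPENDIX E. Proofs of the Corollaries

By (B.2) and Chebyshev's inequality, if $s$ is constant within distance $R/\delta$ of $x$, then

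$$
\Big|q(x)-\frac12-\frac{s(x)}{1+2G}\Big|\le\frac{CS}{R^2}. \tag{E.1}
$$

**Proof of Corollary 1.** Part (i) and the final statement follow from (E.1) with $R$ a large constant, together with Theorems 1 and 3. Part (iii) follows from (B.2), since $(1+2G)q^\circ-G=\pi$ and $E_x|X_\varsigma-x|\le C/\delta$.

For (ii), let $\rho$ be the bound on the fraction. Summing (A.1) over cubes gives
$$
P_x(X_j\in V)\le C\rho\max\{1,(\delta^2j)^{-3/2}\}.
$$
Use this bound for $\delta^2j>\rho^{2/3}$ and the trivial bound otherwise. Then
$$
P_x(X_\varsigma\in V)\le C\delta^2\sum_{j\ge0}e^{-c\delta^2j}P_x(X_j\in V)\le C(\rho^{2/3}+\delta^2).
$$
For small $\rho$, (B.2) gives $q\le1/2-c$ everywhere, and Theorem 1 applies. ∎

**Proof of Corollary 2.** The tempered log-likelihood ratio is $\ell=\delta\xi+\delta\Delta(1_V-1/2)$. Conditions (C2) and (C3) hold with $a=1$ and $|s|\equiv S=\Delta/(2\delta)$. The choice $\delta=c/R_*$ gives $\sqrt{\delta\log N}=2c^{3/2}S$. By Theorem 1 and (E.1), at every $(R/\delta)$-deep voxel,
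$$
\Big|r_t-\frac12-\frac s{1+2G}\Big|\le CS(c^{3/2}+\delta^{1/5}+R^{-2}).
$$
This is less than $S/(1+2G)$ when $c$ is small and $R$ is large, so the label is correct.

For the converse, note that $R_*^3\le N^{2/3}\log N$. We can therefore choose at least $N^{1/4}$ balls of radius $cR_*$ whose centers are more than $2cR_*$ apart. Let $V$ be one of these balls. A method that labels all $cR_*$-deep voxels correctly labels all the centers correctly, and so identifies the ball. The Kullback–Leibler divergence between any two of these hypotheses is at most $Cc^3\log N$. For small $c$, Fano's inequality shows that identification fails with probability at least $1/2$ under one of them. ∎

**Proof of Corollary 3.** Let $\rho$ be the bound on the fraction, and put $L=\log N$. Each cube contains at least $\delta^{-3}$ voxels. Bernstein's inequality shows that, with probability at least $1-1/N$,
$$
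\|\xi\|\le C\sqrt L,\qquad\|\hat b-b\|\le C(\rho\delta+\delta^{3/2}\sqrt L),\qquad\|\hat\sigma-\sigma\|\le C\delta^{3/2}\sqrt L.
$$
In the last bound, the vessels add only $O(\delta^2)$ to the sample variance. The estimated log-likelihood ratio $\hat\ell=\delta(Y-\hat b)/\hat\sigma-\delta^2/2$ then satisfies
$$
\|\hat\ell-\ell\|\le\varepsilon\delta^2,\qquad\varepsilon=C(\rho+\delta^{1/2}L).
$$
For small $\rho$, Theorem 1(ii) and (E.1) give the result. ∎

## References

Bal, G. (2010). Homogenization with large spatial random potential. *Multiscale Modeling and Simulation* **8**, 1484–1510.

Bolthausen, E. (1989). A central limit theorem for two-dimensional random walks in random sceneries. *Annals of Probability* **17**, 108–115.

Crucinio, F. R., Doucet, A. and Johansen, A. M. (2023). A particle method for solving Fredholm equations of the first kind. *Journal of the American Statistical Association* **118**. arXiv:2009.09974.

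Evans, L. C. (1989). The perturbed test function method for viscosity solutions of nonlinear PDE. *Proceedings of the Royal Society of Edinburgh A* **111**, 359–375.

Fan, C.-P. S., Stafford, J. and Brown, P. E. (2011). Local-EM and the EMS algorithm. *Journal of Computational and Graphical Statistics* **20**, 750–766.

Götze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in α-sub-exponential random variables. *Electronic Journal of Probability* **26**. arXiv:1903.05964.

Hebisch, W. and Saloff-Coste, L. (1993). Gaussian estimates for Markov chains and random walks on groups. *Annals of Probability* **21**, 673–709.

Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. *Journal of the American Statistical Association* **108**, 929–941.

Karlin, S. and Campbell, R. B. (1980). Selection-migration regimes characterized by a globally stable equilibrium. *Genetics* **94**, 1065–1084.

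Kesten, H. and Spitzer, F. (1979). A limit theorem related to a new class of self similar processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **50**, 5–25.

Klimek, A. and Rosati, T. C. (2023). The spatial Λ-Fleming–Viot process in a random environment. *Annals of Applied Probability* **33**. arXiv:2004.05931.

Silverman, B. W., Jones, M. C., Wilson, J. D. and Nychka, D. W. (1990). A smoothed EM approach to indirect estimation problems, with particular reference to stereology and emission tomography. *Journal of the Royal Statistical Society B* **52**, 271–324.

Zeng, Q., Zhou, J., Ji, Y. and Wang, H. (2024). A semiparametric Gaussian mixture model for chest CT-based 3D blood vessel reconstruction. arXiv:2403.19929.
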